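# The Worst-case Complexity of Testing Optimality by Sum-product Arc Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** *A max-sum arc consistent problem need not minimize Schlesinger's upper bound. Werner and Shekhovtsov proposed to detect this, and to refute crisp constraint satisfaction problems, by running sum-product arc consistency until its upper bound becomes negative. We determine how long the detection can take. Consider binary problems on connected graphs with $n$ variables, $q$ labels and degrees at most $d<n$, and let $m=\min\{d,q\}$. In exact arithmetic, the worst-case number of local transformations is $m^{(1+o(1))nq}$ as $m\to\infty$. The upper bound holds when the transformations are done in sweeps, and the lower bound holds for every order. For $d\ge q$, this is roughly the $q$-th power of the number of labelings. The worst case is exponential already on square grids with three labels. In the limit $m\to\infty$, we also obtain sharp exponents for integer certificates of non-optimality and for the denominators of vertices of the local polytope.*

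## 1 Introduction

The max-sum constraint satisfaction problem (CSP), or MAP inference in Markov random fields, is often approached by minimizing Schlesinger's upper bound over reparameterizations [12]. Max-sum diffusion decreases this bound by local operations and converges to an arc consistent problem [10]. However, the limit need not be optimal. The optimum can be found by linear programming [3, 12], but general solvers do not scale to the instances met in computer vision.

Werner and Shekhovtsov [13, §7.5] gave a network algorithm to recognize non-optimal arc consistent problems, which we call **the test**. It keeps only the maximal nodes and edges, runs sum-product arc consistency on them, and reports non-optimality when the sum-product bound drops below zero. They also proposed it for refuting crisp CSPs, and gave a related **doubling algorithm** for solving the linear program [13, §7.4]. No running times were proved.

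There are reasons to hope that the test is fast. Crisp local consistency of any fixed level needs only polynomially many propagation steps [2]. Matrix scaling, which the test closely resembles, decides bipartite perfect matching in polynomially many iterations [5]. Smoothed message passing reaches accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ [6], although this does not decide exact optimality.

We show that no order of the local transformations makes the test fast. With at least three labels, it takes time exponential in the number of labels on every fixed connected graph with two independent cycles. On connected graphs with fewer cycles, arc consistency already implies optimality. Our main result gives the worst-case exponent with its leading constant, as the degree and the number of labels grow. We then show how much can be gained by other stopping rules and by updates on forests.

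We use several earlier ideas. Průša and Werner [8] encoded linear equations in the local polytope, which gives vertices with denominators $2^{\Omega(n)}$ for three labels. Alon and Vũ [1] constructed extremely ill-conditioned 0/1 matrices, and Straszak and Vishnoi [9] applied them to maximum entropy problems. Franks and Reichenbach [4] found exponentially small margins and exponentially large solutions in array scaling, which limits methods with bounded steps. Mukherjee *et al.* [7] proved exponential lower bounds for AdaBoost by comparing its step length with the norm of a solution.

The sharp exponent needs three further ingredients. We bound the subdeterminants by a quantity exponential in the number of nodes rather than edges. We chain Alon–Vũ matrices so that almost every node contributes. Finally, we show that the number of steps is essentially the *square* of the distance to be travelled, for every order.

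Logarithms are natural unless a base is shown. We write $[r]=\{1,\dots,r\}$ and $\xi(Y)=\sum_{x\in Y}\xi_x$, and adopt $-\infty\cdot0=0$.

## 2 The Test and Its Complexity

We mostly use the notation of [13]. Let $\langle T,E\rangle$ be a connected graph with $n\ge2$ **variables** and degrees at most $d$. Let $X$ be a set of $q\ge2$ **labels**. We call $\langle n,q,d\rangle$ the **size** of a problem.

The set $I$ consists of the **nodes** $\langle t,x\rangle$ and the **edges** $\{\langle t,x\rangle,\langle t',x'\rangle\}$, where $\{t,t'\}\in E$. The **pencil** $\langle t,t',x\rangle$ consists of the edges from $\langle t,x\rangle$ to the nodes of $t'$. A **factor** $f$ is a variable or a variable pair, and $I_f$ is the set of its nodes or edges, respectively. We put
$$m=\min\{d,q\},\qquad M=|T|+|E|,\qquad R=Mq^2 .$$
Both $|I|$ and the number of pencils are at most $R$.

A **problem** is a row vector $\mathbf g\in(\mathbb R\cup\{-\infty\})^I$. Its reparameterization $\mathbf g^\varphi=\mathbf g+\varphi\mathbf A$ is given by
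$$g^\varphi_{t,x}=g_{t,x}-\sum_{t':\{t,t'\}\in E}\varphi_{tt',x},\qquad g^\varphi_{tt',xx'}=g_{tt',xx'}+\varphi_{tt',x}+\varphi_{t't,x'} .$$
Thus $(\mathbf A\mu)_{tt',x}=\sum_{x'}\mu_{tt',xx'}-\mu_{t,x}$. The max-sum and sum-product upper bounds are
$$\bar F_{\max}(\mathbf g)=\sum_f\max_{i\in I_f}g_i,\qquad \bar F_\oplus(\mathbf g)=\sum_f\log\sum_{i\in I_f}\exp g_i .$$

A vector $\mu\ge0$ is **normalized** if it sums to one on each factor. Its entropy is $H(\mu)=-\sum_i\mu_i\log\mu_i$. The **local polytope** $\Lambda$ consists of the normalized $\mu$ with $\mathbf A\mu=0$. Minimizing $\bar F_{\max}(\mathbf g^\varphi)$ is dual to maximizing $\mathbf g\mu$ over $\Lambda$ [12].

**Definition 1.** *Let $\mathbf g\in\{-\infty,0\}^I$, and let the set $J=\{i\mid g_i=0\}$ of* **allowed** *nodes and edges be non-empty. The problem is* **arc consistent** *if, for every pencil $\langle t,t',x\rangle$, the node $\langle t,x\rangle$ is allowed iff the pencil has an allowed edge. It is* **spurious** *if it is arc consistent but no $\mu\in\Lambda$ is supported on $J$.*

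By duality, such an arc consistent problem is spurious iff it has a **decreasing direction**, i.e., a vector $\varphi$ with $\bar F_{\max}(\mathbf g^\varphi)<0$. Spurious problems are exactly those formed by the maximal nodes and edges of non-optimal max-sum arc consistent problems.

**Definition 2.** *Let $\mathbf g$ be as in Definition 1 and arc consistent. Start from $\varphi=0$ and denote $\mathbf w=\exp\mathbf g^\varphi$. A* **step** *on pencil $\langle t,t',x\rangle$ adds to $\varphi_{tt',x}$ the number*
$$\Delta=\tfrac12\log(\omega/\omega'),\qquad\text{where}\quad \omega=w_{t,x},\quad\omega'=\sum_{x'}w_{tt',xx'} .$$
*If the node is not allowed, the step does nothing. The* **test** *makes steps until $\bar F_\oplus(\mathbf g^\varphi)<0$. A* **sweep** *makes one step on each pencil, in an arbitrary order.*

Unless stated otherwise, asymptotic statements assume $n>d$ and refer to $m\to\infty$, uniformly in the remaining parameters.

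**Theorem 1.** *Let $n>d$ and let $m$ be sufficiently large.*

- *On every spurious problem of size $\langle n,q,d\rangle$, the test run in sweeps stops within $m^{(1+o(1))nq}$ steps.*
- *There is a spurious problem of this size on which the test needs at least $m^{(1-o(1))nq}$ steps, whatever their order.*

The first claim is proved in §3 and the second in §4–5.

## 3 Upper Bound

### 3.1 Subdeterminants

Let $D=\min\{d,2q\}^{nq/2}$. Note that $D=m^{(1/2+o(1))nq}$ and $R=m^{o(nq)}$.

**Theorem 2.** *Every subdeterminant of $\mathbf A$ has absolute value at most $D$.*

*Proof.* Orient each variable pair and negate the rows of the pencils at its head. In a square submatrix, each edge column now has at most one $+1$ and at most one $-1$, and these lie in rows of the same pair.

We eliminate the edge columns one by one. If the column is zero, so is the determinant. If it has one non-zero entry, we expand along it. If it has two, we add one of their rows to the other and then expand. This preserves the absolute value of the determinant. At every stage, each row is a sum of original rows of a single pair, and different rows use disjoint sets of original rows. Hence the remaining edge columns keep their form.

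We are left with at most $nq$ node columns. A node column of $\mathbf A$ has exactly one non-zero entry for each incident pair. So the final matrix has entries in $\{0,\pm1\}$, with at most $d$ non-zeros in a column and at most $2q$ in a row. Hadamard's inequality gives the claim. ∎

**Theorem 3.** *For every spurious problem there is an integer vector $\varphi^*$ with $\|\varphi^*\|_\infty\le RD$ and $(\varphi^*\mathbf A)_i\le-1$ for all $i\in J$.*

*Proof.* If $\mu\ge0$ is non-zero and $\mathbf A\mu=0$, then all its factor sums are equal by connectivity, so a multiple of $\mu$ lies in $\Lambda$. Hence no such $\mu$ is supported on $J$. By Gordan's theorem, the inequalities $(\varphi\mathbf A)_i\le-1$, $i\in J$, have a solution.

A minimal face of this polyhedron contains a point that vanishes outside a subvector $\varphi'$ satisfying $\varphi'\mathbf Q=-\mathbf 1$, where $\mathbf Q$ is a non-singular submatrix of $\mathbf A$. Multiply this point by $|\det\mathbf Q|\ge1$ and apply Cramer's rule and Theorem 2. ∎

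For $\mathbf w\ge0$ supported on $J$, we get $\|\mathbf w\|_1\le-\varphi^*\mathbf A\mathbf w\le R^2D\|\mathbf A\mathbf w\|_\infty$. Thus on a spurious problem the **residual** always satisfies
$$\rho=\frac{\|\mathbf A\mathbf w\|_\infty}{\|\mathbf w\|_1}\ge\frac1{R^2D}. \tag{1}$$

### 3.2 Progress in a Sweep

Let $S=\|\mathbf w\|_1$. A step replaces both $\omega$ and $\omega'$ with $\sqrt{\omega\omega'}$. It therefore moves $\mathbf w$ by $|\omega-\omega'|$ in the 1-norm and decreases $S$ by
$$(\sqrt\omega-\sqrt{\omega'})^2=\sqrt{\omega\omega'}\,(e^\Delta+e^{-\Delta}-2)\ge\sqrt{\omega\omega'}\,\Delta^2 . \tag{2}$$
Initially $S\le R$. By concavity of the logarithm, we always have
$$\bar F_{\max}(\mathbf g^\varphi)\le\bar F_\oplus(\mathbf g^\varphi)\le M\log(S/M)\le2M\log q . \tag{3}$$

**Theorem 4.** *Let $\rho\ge\varepsilon$ at the start of each of the first $k$ sweeps, where $k>4R\varepsilon^{-2}\log q$. Then the test stops within these sweeps.*

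*Proof.* Let a sweep start at $\mathbf w$ and decrease $S$ by $\eta S$. In each of its steps, $(\omega-\omega')^2\le2S(\sqrt\omega-\sqrt{\omega'})^2$. By the Cauchy–Schwarz inequality, the total movement in the sweep is at most $S\sqrt{2R\eta}$.

Each component of $\mathbf A\mathbf w$ vanishes at some moment of the sweep, and $\mathbf A$ has entries in $\{0,\pm1\}$. Hence $\rho\le\sqrt{2R\eta}$ at the start, so $\eta\ge\varepsilon^2/(2R)$. After $k$ sweeps, $S\le R\exp(-k\varepsilon^2/(2R))<M$. By (3), $\bar F_\oplus$ is then negative. ∎

By (1), the test stops within $R(1+4R^5D^2\log q)$ steps. This proves the first claim of Theorem 1.

## 4 Near Solutions

The test is slow if some vector supported on $J$ narrowly misses $\Lambda$, provided that the error occurs at two nodes of large mass.

**Definition 3.** *A* **near solution with error** *$\delta>0$ is a normalized $\mu$ supported on $J$ with the following properties. The vector $\mathbf A\mu$ equals $\delta$ at a pencil $\langle t,t',y\rangle$, equals $-\delta$ at a pencil $\langle t,t',y'\rangle$, and vanishes elsewhere. Moreover, $\mu_{t,y},\mu_{t,y'}\ge1/5$.*

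Given a near solution, put $\psi=\varphi_{tt',y}-\varphi_{tt',y'}$. Then $\mathbf g^\varphi\mu=\delta\psi$. For $i\in J\cap I_f$, define the **slack** $\sigma_i=\max_{j\in I_f}g^\varphi_j-g^\varphi_i$. For every $\varphi$ we have
$$0\le\sum_{i\in J}\mu_i\sigma_i=\bar F_{\max}(\mathbf g^\varphi)-\delta\psi, \tag{4}$$
$$\bar F_\oplus(\mathbf g^\varphi)\ge\mathbf g^\varphi\mu+H(\mu)\ge\delta\psi+\tfrac12 . \tag{5}$$
In (5) we applied Gibbs' inequality to each factor. We also used that $\mu_{t,y}\in[1/5,4/5]$, where the binary entropy exceeds $1/2$. So the test cannot stop before $\delta\psi\le-1/2$.

**Theorem 5.** *Let a spurious problem have a near solution with error $\delta$, and let $0<\varepsilon\le1/2$. If a sequence of steps first achieves $\delta\psi\le-\varepsilon$ after $\tau$ steps, then*
$$\tau\ge\frac{\varepsilon}{60\,\delta M\log q}, \tag{6}$$
$$\tau\ge\frac{\varepsilon^2}{\delta^2}\,q^{-17M}. \tag{7}$$

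*Proof.* Let $B=2M\log q\ge1$. If $\delta>1/(60B)$, both right-hand sides are at most one, because $M\ge3$ and $M\log q\le q^M$. So assume $\delta\le1/(60B)$.

Consider one of the first $\tau$ steps that is made on $\langle t,t',y\rangle$ or $\langle t,t',y'\rangle$. It changes both $\psi$ and $g^\varphi_{t,y}-g^\varphi_{t,y'}$ by $\pm\Delta$. By (3) and (4),
$$|g^\varphi_{t,y}-g^\varphi_{t,y'}|\le\sigma_{t,y}+\sigma_{t,y'}\le5(B-\delta\psi).$$
Before the step $\delta\psi>-1/2$, and after it $\delta\psi>-1/2-\delta|\Delta|$. Hence $|\Delta|\le10B+5+5\delta|\Delta|$, which gives $|\Delta|\le30B$. No other step changes $\psi$, so (6) follows. We also obtain $\delta\psi\ge-1$ up to and including time $\tau$.

Next we bound the weights of the two nodes from below. Let $i$ be either of them, and let $Z_f=\sum_{j\in I_f}w_j$. Up to and including time $\tau$,
$$-1\le\mathbf g^\varphi\mu\le\mu_ig^\varphi_i+\sum_f\log(1+Z_f)\le\mu_ig^\varphi_i+M\log(1+q^2).$$
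The last inequality uses concavity and $\sum_fZ_f\le Mq^2$. Since $1+M\log(1+q^2)\le3M\log q$ and $\mu_i\ge1/5$, we get $w_i\ge q^{-15M}$.

The weight of the node after a step is $\sqrt{\omega\omega'}$. By (2), each step under consideration thus decreases $S$ by at least $q^{-15M}\Delta^2$. No step increases $S$, so these steps satisfy $\sum\Delta^2\le Rq^{15M}\le q^{17M}$. They also satisfy $\sum|\Delta|\ge\varepsilon/\delta$. The Cauchy–Schwarz inequality gives (7). ∎

## 5 Examples

### 5.1 Partition Constraints

As in [8], we use variable pairs to impose linear equations on the distributions $\mu_t=\langle\mu_{t,x}\mid x\in X\rangle$.

Partition the allowed labels of $t$ into non-empty classes $U_1,\dots,U_k$, and those of $t'$ into non-empty classes $V_1,\dots,V_k$. Allow exactly the edges in $\bigcup_jU_j\times V_j$. A problem built from such pairs is arc consistent. The pair imposes the equations $\mu_t(U_j)=\mu_{t'}(V_j)$. Conversely, if these hold with positive values, then
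$$\mu_{tt',xx'}=\frac{\mu_{t,x}\,\mu_{t',x'}}{\mu_t(U_j)}\ge\mu_{t,x}\,\mu_{t',x'},\qquad x\in U_j,\ x'\in V_j, \tag{8}$$
is a distribution on the allowed edges with marginals $\mu_t$ and $\mu_{t'}$.

We will specify a pair by listing its equations. The unlisted labels form one more class on each side. An empty list imposes nothing. A permutation $\pi$ stands for the equations $\mu_{t,x}=\mu_{t',\pi(x)}$.

### 5.2 Two Cycles Suffice

Call a connected subgraph a **piece** if it has more pairs than variables, i.e., at least two independent cycles.

**Theorem 6.** *Let $q\ge3$. Let a connected graph contain $k\ge1$ vertex-disjoint pieces, each joined to the next by a variable pair. Put $K=\lfloor(q-1)/2\rfloor$ and $\kappa=\max\{1,k-1\}$. Then there is a spurious problem on this graph for which the test, in every order, needs at least $2^{\kappa K}/(120M\log q)$ steps.*

*Proof.* In the pieces we allow the labels $u,a_1,b_1,\dots,a_K,b_K$. We put the identity permutation on a spanning tree of each piece, so that all variables of piece $j$ have the same distribution $\mu^j$. Each piece has two further pairs, which we call its first and second pair. Pairs not mentioned below impose nothing, and variables outside the pieces allow all labels.

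The first pair of piece 1 carries the permutation $(u\,a_1\,b_1)(a_2\,b_2)\cdots(a_K\,b_K)$. Its second pair carries
$$\mu_t(\{a_{i+1},b_{i+1}\})=\mu_{t'}(\{a_i\}),\qquad 1\le i<K. \tag{9}$$
These force $\mu^1_u=\theta$ and $\mu^1_{a_i}=\mu^1_{b_i}=2^{1-i}\theta$, where $\theta=1/(5-2^{2-K})\in[1/5,1/3]$.

If $k=1$, add the equation $\mu_t(\{u\})=\mu_{t'}(\{u,b_K\})$ to the second pair. It fails by $\delta=2^{1-K}\theta$, so the problem is spurious. Define the edge masses by (8), except that on the second pair we replace $\mu_t$ with the distribution obtained by moving mass $\delta$ from $a_1$ to $u$. This gives a near solution with error $\delta$.

If $k\ge2$, let pieces $2,\dots,k-1$ carry $(a_1\,b_1)\cdots(a_K\,b_K)$ on the first pair and (9) on the second. In piece $k$, allow only $u,a_1,b_1$ and put $(a_1\,b_1)$ on the first pair. Join the pieces by
$$\mu^j_{a_K}=\mu^{j+1}(\{a_1,b_1\})\quad(j\le k-2),\qquad \mu^{k-1}_{a_K}=\mu^k_u .$$
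These equations have a unique solution on the pieces. It is positive, with $u$ taking the remaining mass in pieces $2,\dots,k-1$. It satisfies
$$\mu^k_u=\delta=2^{1-(k-1)K}\theta,\qquad \mu^k_{a_1}=\mu^k_{b_1}=(1-\delta)/2\ge1/3.$$
Now put $\mu_t(\{a_1\})=\mu_{t'}(\{a_1,u\})$ on the second pair of piece $k$. This makes the problem spurious. Moving mass $\delta$ from $b_1$ to $a_1$ in (8) on that pair gives a near solution.

In both cases $\delta\le2^{-\kappa K}$, and (6) with $\varepsilon=1/2$ applies. ∎

**Example 1.** A square grid contains $n/6-O(\sqrt n)$ disjoint $2\times3$ rectangles, which can be ordered along a snake. So with three labels, the test may need $2^{n/6-O(\sqrt n)}$ steps.

**Example 2.** The complete graph on four variables with one pair deleted is a piece. On it the test may need $2^{\Omega(q)}$ steps as $q\to\infty$, although there are only $q^4$ labelings. Join $\lfloor n/4\rfloor$ such pieces in a chain at their vertices of degree two, and attach the remaining variables as a path at one end. This gives $2^{\Omega(nq)}$ steps, as $nq\to\infty$, with degree three and treewidth two.

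Both the three labels and the two cycles are necessary, as is well known. With two labels, the uniform distributions on the allowed labels of an arc consistent problem extend to a point of $\Lambda$ supported on $J$. On a tree, an arc consistent problem is satisfiable. With one cycle, we can walk around it along allowed edges until a node repeats, average over the closed walk, and extend along the attached trees.

### 5.3 An Example with the Sharp Exponent

Alon and Vũ [1] proved that the largest absolute value of an entry in the inverse of a non-singular 0/1 matrix of order $r$ is $r^{(1/2+o(1))r}$, as $r\to\infty$. We will use such a matrix in place of the halving equations (9).

**The matrix.** Let $r=\lfloor m/\log m\rfloor$. Take an extremal matrix of order $r-1$ and form its direct sum with the $1\times1$ identity. Its rows are the indicator vectors of non-empty proper subsets $Y_1,\dots,Y_r$ of $[r]$. Let $\xi$ be the column of the inverse that contains the entry of largest absolute value. After reordering the rows,
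$$\xi(Y_l)=0\quad(l<r),\qquad\xi(Y_r)=1,\qquad\|\xi\|_\infty\ge r^{(1/2-o(1))r}.$$

Let $s=|Y_r|$. Since $\xi(Y_1)=0$, we have $\max\xi-\min\xi\ge\|\xi\|_\infty$. Since $1\le s<r$, there are two $s$-element subsets of $[r]$ that differ by exchanging a maximizer of $\xi$ with a minimizer. For one of them, denoted $Z$, the number $L=\xi(Z)$ satisfies $|L|\ge\|\xi\|_\infty/2$. For large $m$, we have $|L|\ge2$.

**The variables.** There are four kinds.

- There are $\lceil n/(d-3)\rceil$ groups of $r-1$ **hubs** each, which is $o(n)$ hubs in total. They allow all labels and are joined in a single cycle. One pair of the cycle carries a cyclic permutation of $X$ and the others carry the identity. This forces every hub to be uniform on $X$.
- Three **seeds** allow $q-1$ labels and form a triangle of the same kind. They are uniform on these labels.
- One **terminal** $z$ allows the labels $1,2,3$.
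- The remaining $N=(1-o(1))n$ variables $t_1,\dots,t_N$ are **workers** and allow all labels. Each is assigned to a group of hubs, with at most $d-3$ workers per group.

Let $K=\lfloor q/r\rfloor-1$. Choose disjoint copies $X_0,\dots,X_K$ of $[r]$ in $X$, and write $Y^j$ for the copy of $Y\subseteq[r]$ in $X_j$. For $i\in[N]$, $j\in[K]$ and $k=(j-1)N+i$, define the deviation $\zeta^k\in\mathbb R^r$ by
$$\zeta^k(Y)=\mu_{t_i}(Y^j)-|Y|/q .$$

**The equations.** For each $l<r$, join every worker $t_i$ to the $l$-th hub $h$ of its group by the equations $\mu_{t_i}(Y_l^j)=\mu_h(Y_l^j)$, $j\in[K]$. These say that $\zeta^k(Y_l)=0$ for $l<r$. Equivalently,
$$\zeta^k=c_k\,\xi,\qquad\text{where}\quad c_k=\zeta^k(Y_r). \tag{10}$$

For $i<N$, join $t_i$ to $t_{i+1}$ by $\mu_{t_i}(Y_r^j)=\mu_{t_{i+1}}(Z^j)$, $j\in[K]$. Join $t_N$ to $t_1$ by $\mu_{t_N}(Y_r^j)=\mu_{t_1}(Z^{j+1})$, $j\in[K-1]$. As $|Y_r|=|Z|$, these say that $c_k=Lc_{k+1}$ for $1\le k<NK$.

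Join $t_1$ to a seed by equating $\mu_{t_1}(Z^1)$ with the mass of $s$ allowed labels of the seed. This says that $Lc_1=s/(q-1)-s/q$. Altogether,
$$c_k=c_0L^{-k},\qquad c_0=\frac{s}{q(q-1)}. \tag{11}$$

Finally, join $z$ to $t_N$ and to two distinct hubs $h,h'$, imposing respectively
$$\mu_{z,1}=\mu_{t_N}(Y_r^K),\qquad\mu_{z,2}=\frac{\lfloor q/2\rfloor}{q},\qquad\mu_z(\{1,2\})=\frac{\lfloor q/2\rfloor+s}{q}. \tag{12}$$
The two constants are masses of sets of hub labels. Equations (12) imply $c_{NK}=0$, contrary to (11). Hence the problem is spurious.

On each pair involving a worker or $z$, the listed sets are disjoint and leave a non-empty remainder on both sides. The graph is connected. Hubs have degree at most $d$, workers at most $r+2\le d$, and the other variables at most three. Counting the pairs gives $M\le n(r+1)$.

**The near solution.** Keep the hubs and seeds uniform. Define the masses of the workers on $X_1,\dots,X_K$ by (10) and (11). Give each label of $X_0$ the mass $1/q$ minus the sum of the deviations of its $K$ copies in that worker. Give any remaining labels the mass $1/q$. For large $m$,
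$$\sum_{k\ge1}|c_k|\,\|\xi\|_\infty\le2|L|c_0\sum_{k\ge1}|L|^{-k}\le4c_0\le\frac1{2q}.$$
So each worker has a distribution with masses between $1/(2q)$ and $3/(2q)$.

Define $\mu_z$ by the first two equations of (12). For large $m$, we have $\mu_{z,2},\mu_{z,3}\ge1/4$. Use (8) on all pairs, but on $\{z,h'\}$ first move the signed mass $c_{NK}$ from label 2 to label 3. This yields a near solution with error $\delta=|c_{NK}|$. By (8), it satisfies
$$\mu_i\ge\lambda=\frac1{4q^2}\qquad\text{for all }i\in J. \tag{13}$$

Since $Kr=(1-o(1))q$ and $\log r=(1-o(1))\log m$,
$$\log(1/\delta)\ge NK\log|L|\ge(\tfrac12-o(1))\,nq\log m . \tag{14}$$
On the other hand, $r\le m/\log m\le q/\log q$, so $M\log q\le2nq$. By (5) and (7), the test needs at least
$$\tfrac14\,\delta^{-2}e^{-34nq}\ge m^{(1-o(1))nq}$$
steps. This completes the proof of Theorem 1. ∎

Example 2 covers bounded $m$. Hence for all $n>d\ge3$ and $q\ge3$ with $nq$ above an absolute constant, the logarithm of the worst-case number of steps is $\Theta(nq\log m)$.

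## 6 Modifications of the Test

We now examine several natural attempts to speed up the test. By the **hard problem** we mean the problem of §5.3, together with its near solution.

### 6.1 Stopping Earlier

One could declare a problem optimal once the residual falls below a tolerance. By (1), a tolerance of $m^{-(1/2+o(1))nq}$ is safe. This exponent cannot be improved. On the hard problem, the test does not stop for $m^{(1-o(1))nq}$ sweeps. By Theorem 4, one of these sweeps starts with $\rho\le m^{-(1/2-o(1))nq}$.

One could also stop as soon as $\varphi$ is a decreasing direction, without waiting for $\bar F_\oplus$ to become negative. Following [13, Theorem 3], let the steps be made in **batches**, each consisting of the pencils $\{\langle t,t',x\rangle\mid x\in X\}$ for some $t,t'$.

**Theorem 7.** *On the hard problem, every sequence of batches that ends in a decreasing direction has at least $m^{(1-o(1))nq}$ steps.*

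*Proof.* Before a batch, let $\nu$ and $\nu'$ be the distributions proportional to $w_{t,x}$ and $\sum_{x'}w_{tt',xx'}$. The batch changes $\bar F_\oplus$ by
$$2\log\sum_x\sqrt{\nu_x\nu'_x}\le-\sum_x(\sqrt{\nu_x}-\sqrt{\nu'_x})^2\le-\tfrac14\|\nu-\nu'\|_\infty^2 .$$
While $\nu=\nu'$, the batches only move constants between factors. Then $\bar F_{\max}$ stays at zero and $\bar F_\oplus$ stays at $F_0=\sum_f\log|J\cap I_f|$. In the first batch with $\nu\ne\nu'$, the entries of $\nu$ and $\nu'$ are fractions with denominators at most $q$ and $q^2$. So at the end of this and every later batch, $\bar F_\oplus\le F_0-1/(4q^6)$.

Let the final $\varphi$ be a decreasing direction. By (4) and (13), $\delta\psi\le\bar F_{\max}<0$ and $\sum_{i\in J}\sigma_i\le|\delta\psi|/\lambda$. Therefore
$$\bar F_\oplus\ge F_0+\bar F_{\max}-\sum_{i\in J}\sigma_i\ge F_0-5q^2|\delta\psi| .$$
Hence $\delta\psi\le-1/(20q^8)$. Apply (7) with $\varepsilon=1/(20q^8)$, and then (14). ∎

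### 6.2 Updates on Forests

**Definition 4.** *A* **forest sequence of height** *$B\ge0$ is a sequence of vectors $\varphi$, starting at zero, with $\bar F_{\max}(\mathbf g^\varphi)\le B$ throughout. Each move may change $\varphi$ arbitrarily on the pencils of an acyclic set of variable pairs.*

With $B=2M\log q$, this includes all updates on stars or trees that do not increase the smoothed bound $\bar F_\oplus(\beta\mathbf g^\varphi)/\beta$. The parameter $\beta\ge1$ may be increased between updates. Such freedom can at best halve the exponent.

**Theorem 8.** *On the hard problem, a forest sequence of height $B$ needs at least $m^{(1/2-o(1))nq}/(B+1)$ moves to reach $\bar F_\oplus<0$ or $\bar F_{\max}\le-1$. On every spurious problem, some forest sequence of height one reaches $\bar F_{\max}\le-1$ within $m^{(1/2+o(1))nq}$ moves.*

*Proof.* By (4) and (5), either goal requires $\delta\psi\le-1/2$. Consider a move from $\varphi$ to $\varphi'$ that starts with $\delta\psi>-1/2$ and changes $\psi$ to $\psi'$. Its forest contains the pair $\{t,t'\}$ of Definition 3. Delete this pair and take the tree that contains $t$.

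By arc consistency, the labels $y$ and $y'$ extend to labelings of this tree that use only allowed nodes and edges. Let $\chi$ and $\chi'$ be their indicator vectors. The increments inside the tree cancel, so
$$\psi'-\psi=\mathbf g^\varphi(\chi-\chi')-\mathbf g^{\varphi'}(\chi-\chi').$$
Both labelings select one element from each factor of the tree. By (4) and (13),
$$|\mathbf g^\varphi(\chi-\chi')|\le\sum_{i\in J}\sigma_i\le(B-\delta\psi)/\lambda,$$
and likewise for $\varphi'$. Thus $\lambda|\psi'-\psi|\le2B+1+\delta|\psi'-\psi|$. Since $\delta\le\lambda/2$ for large $m$, the move changes $\psi$ by at most $(4B+2)/\lambda$. The first claim follows from (14).

For the second claim, take $\varphi^*$ from Theorem 3. We have $\bar F_{\max}(\mathbf g^{\alpha\varphi^*})\le-\alpha M$ for $\alpha\ge0$. Divide the segment from zero to $\varphi^*$ into $\lceil2R^2D\rceil$ equal parts, and traverse each part one coordinate at a time. Each part has 1-norm at most $1/2$, and $\bar F_{\max}(\mathbf g^\varphi)$ is 2-Lipschitz in this norm. So the height is at most one, and there are at most $R\lceil2R^2D\rceil$ moves. ∎

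### 6.3 Size of Certificates

The next result does not depend on the algorithm used.

**Theorem 9.** *For size $\langle n,q,d\rangle$, the worst-case value of each of the following is $m^{(1/2+o(1))nq}$:*

- *the least norm $\|\varphi\|_\infty$ of an integer decreasing direction of a spurious problem;*
- *the least common denominator of the coordinates of a vertex of $\Lambda$.*

*Proof.* Theorem 3 gives the first upper bound. An integer decreasing direction has $\bar F_{\max}\le-1$. On the hard problem, (4) then gives $|\psi|\ge1/\delta$, and (14) applies.

By connectivity, $\Lambda$ is defined by $\mu\ge0$, $\mathbf A\mu=0$ and the normalization of one variable. The non-zero coordinates of a vertex solve a non-singular subsystem that includes this normalization. Expanding its determinant along that row bounds the common denominator by $qD$.

For the lower bound, drop the last equation of (12). The points of $\Lambda$ supported on the allowed nodes and edges now form a non-empty face, on which $|\mu_{z,1}-s/q|=\delta>0$. At a vertex of this face, $\mu_{z,1}$ has denominator at least $1/(q\delta)$. ∎

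### 6.4 The Doubling Algorithm

Let $\mu_\beta$ maximize $\beta\mathbf g\mu+H(\mu)$ over $\Lambda$. After $\ell$ doublings, the inner loop of the algorithm in [13, §7.4] converges to the pseudomarginals $\mu_\beta$ with $\beta=2^\ell$. We count the doublings, assuming that the inner loop is solved exactly. The upper bound below is the standard entropy estimate, see [11].

**Theorem 10.** *Consider problems of size $\langle n,q,d\rangle$ with weights in $\mathbb Z\cup\{-\infty\}$ for which $\mathbf g\mu$ has a finite maximum on $\Lambda$, attained only at the indicator vector of a labeling $\mathbf x^*$. Let $\ell$ be the least non-negative integer such that $\mu_{2^\ell}$ gives mass at least $3/4$ to every node $\langle t,x^*_t\rangle$. The worst-case value of $\ell$ is $(\frac12+o(1))\,nq\log_2m$.*

*Proof.* By the denominator bound $qD$, every other vertex is worse than the optimum by at least $1/(qD)$. Write $\mu_\beta$ as a convex combination of vertices, and let $\alpha$ be the total coefficient of the non-optimal ones. Then $\beta\alpha/(qD)\le H(\mu_\beta)\le2M\log q$. So $\beta\ge8qDM\log q$ suffices.

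For the lower bound, we add one label $0$ to the hard problem, which does not affect the asymptotics. The nodes $\langle t,0\rangle$ and the edges between them get weight zero. Edges between label $0$ and the old labels get $-\infty$. On the pair $\{z,h'\}$, the forbidden edges between old allowed nodes get weight $-1$.

A point of $\Lambda$ with a finite objective gives the same mass $\theta$ to label $0$ in every factor. If $\theta<1$, its objective is negative, because the hard problem is spurious. Hence the all-zero labeling is the unique optimum.

In the near solution, move edge mass $\delta$ from one exceptional pencil to the other, keeping the labels of $h'$. This gives $\mu^\circ\in\Lambda$ with $\mathbf g\mu^\circ=-\delta$. Every factor other than $z$ contains a variable whose masses are at most $2/q$, where $q$ counts the old labels. Thus for $\beta\le1/\delta$,
$$\beta\mathbf g\mu^\circ+H(\mu^\circ)\ge(M-1)\log(q/2)-1 .$$
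A point with $\theta\ge3/4$ has a non-positive objective and entropy at most $M(\log2+\frac12\log q)$. For large $q$ this is smaller, so such a point cannot be $\mu_\beta$. Hence $2^\ell>1/\delta$, and (14) applies. ∎

## 7 Conclusion

We have obtained three kinds of results on the algorithms of [13].

First, Theorem 1 gives the worst-case exponent of the optimality test as the degree and the number of labels grow. On this scale, plain sweeps are as good as the best order of steps.

Second, Theorem 6 shows that slow instances occur on simple graphs, including grids with three labels and a graph with four variables.

Third, §6 shows what several modifications can achieve. With batches, stopping at the first decreasing direction leaves the exponent unchanged. Forest updates of polynomially bounded height can at best halve it. The halved exponent also governs the safe tolerance, the size of certificates and the parameter $\beta$ needed in Theorem 10.

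These results concern exact optimality in the worst case. Our instances are exponentially close to feasible ones, so they do not rule out fast approximation to a fixed accuracy. Nor do they make the decision problem hard, since it is a linear program. We have not determined the leading constant for fixed $q$ or fixed $d$. We also do not know whether the test is polynomial for every fixed constraint language that the linear programming relaxation decides.

## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combinatorial Theory, Series A*, 79(1):133–160, 1997.

[2] C. Berkholz. The propagation depth of local consistency. In *Principles and Practice of Constraint Programming (CP)*, 2014. arXiv:1406.4679.

[3] M. Cooper, S. de Givry, and T. Schiex. Optimal soft arc consistency. In *Proc. IJCAI*, 2007.

[4] C. Franks and P. Reichenbach. Barriers for recent methods in geodesic optimization. In *Computational Complexity Conf. (CCC)*, 2021. arXiv:2102.06652.

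[5] N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20(4):545–568, 2000.

[6] O. Meshi, T. Jaakkola, and A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. In *Neural Information Processing Systems (NIPS)*, 2012.

[7] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. *J. Machine Learning Research*, 14:2315–2347, 2013.

[8] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 37(4):898–904, 2015.

[9] D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. In *Conf. on Learning Theory (COLT)*, 2019.

[10] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *Intl. Conf. Machine Learning (ICML)*, 2024. arXiv:2403.07004.

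[11] J. Weed. An explicit analysis of the entropic penalty in linear programming. In *Conf. on Learning Theory (COLT)*, 2018. arXiv:1806.01879.

[12] T. Werner. A linear programming approach to max-sum problem: A review. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 29(7):1165–1179, 2007.

[13] T. Werner and A. Shekhovtsov. Unified framework for semiring-based arc consistency and relaxation labeling. In *Computer Vision Winter Workshop*, St. Lambrecht, Austria, 2007.
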